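# NEVANLINNA-PICK INTERPOLATION WITH PRESCRIBED SCALAR SPECTRAL ZEROS: AN EXACT SEMIDEFINITE PROGRAMMING APPROACH

Claude

*Autonomous unpublished manuscript*

**Abstract.** In analytic interpolation with complexity constraint, an interpolant is selected by a scalar polynomial of spectral zeros and computed by optimizing an entropy functional. In general this functional has transcendental level sets. We show that the interpolant is nevertheless the exact solution of one explicit semidefinite program with a linear cost. This holds for scalar and matrix data at points in the open unit disc, provided that the Pick matrix is positive definite and the polynomial has no zeros in the closed disc. The matrix inequalities have order proportional to that of the Pick matrix. The optimal matrix contains the coefficients of the stable denominator, and the excess cost of any feasible point bounds its error. We obtain exact programs also for tangential and uncertain data, for spectral zeros on the unit circle and, in the case of full matrix data and no spectral zeros on the circle, for interpolation points on the circle. By contrast, if the scalar polynomial is replaced by a matrix polynomial with constant term $I$, deciding solvability is NP-hard when the matrix size is part of the input.

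## 1. Introduction

Many design problems in control and signal processing ask for a positive real function that takes given values and has low degree. For scalar functions, the solutions of degree at most $n$ to $n+1$ conditions are parameterized by their spectral zeros [7, 13], and each of them maximizes a weighted entropy [5, 6]. Blomqvist, Lindquist and Nagamune [4] extended this theory to $\ell\times\ell$ functions whose spectral zeros are given by a scalar polynomial.

The entropy problem has a finite-dimensional convex dual, whose cost contains an integral $\int P\log\det Q$. Its gradient is unbounded near the boundary of the feasible set, and special solvers have therefore been developed. These include continuation in the coefficients of a spectral factor, where global convexity is lost [4, 10, 25], and continuation for a Riccati-type equation [8, 9]. For the central solution, where $P=1$, the integral reduces to the logarithm of one determinant, and an exact determinant maximization problem is available even for incomplete data [22].

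However, for a general $P$ the level sets of the integral are not semialgebraic, so linear matrix inequalities (LMIs) cannot describe them. The paper [4] ends by asking how its theory is related to optimization over LMIs and positive polynomials.

In this paper we show that the interpolation problem of [4], and thus the scalar problems of [5, 6], is exactly a semidefinite program. We drop the logarithmic term, keep the linear one, and relax the interpolation conditions to a matrix inequality. We prove that this inequality has an LMI description and holds with equality at the optimum. Unlike the semidefinite programs obtained by frequency gridding or truncation, this one involves no approximation. The method also covers tangential conditions in the open disc and full matrix conditions on the circle, both of which were left aside in [4]. Finally we consider the problem with a matrix numerator, whose solvability is left open in [8], and prove that deciding it is NP-hard.

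Several ingredients have precedents. Replacing a logarithmic criterion by a bound on its gradient is the idea of the Kiefer-Wolfowitz equivalence theorem [18]. Describing a monotone map by a convex function goes back to Fitzpatrick [11], and conic descriptions of this kind are studied in [16]. We use Gram matrices of pseudo-polynomials as in [12], and outer factors are obtained by semidefinite programming in [19]. Our key lemma is a dissipation identity in the spirit of [24], whose case of equality is the Gohberg-Heinig inversion formula [15]. To our knowledge, the exact semidefinite formulation for general prescribed scalar spectral zeros is new.

The paper is organized as follows. Section 2 gives two motivating examples, and Section 3 formulates the problem. The main theorems are stated in Section 4. Section 5 contains the proofs for points in the open disc, Section 6 treats points on the circle, and Section 7 treats matrix numerators.

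## 2. Motivating examples from signal processing and control

Throughout, $\int$ denotes the mean over the unit circle $\mathbb T$, and $\mathbb D$ is the open unit disc.

**2.1. Covariance extension.** Let $c_0>|c_1|$ and $|\sigma|<1$ be real. We seek a stable filter $(1+\sigma z)/(r_0+r_1z)$, with $r_0>0$, that shapes white noise into a process with covariances $c_0,c_1$. The dual functional of [6] is

$$c_0(r_0^2+r_1^2)+2c_1r_0r_1-\Big[2(1+\sigma^2)\log r_0+2\sigma\frac{r_1}{r_0}\Big].$$

For $\sigma\ne0$, the level curves of the entropy term in brackets are transcendental. Theorem 4.1 says that we may instead minimize $c_0q_0+2c_1q_1$ over $(q_0,q_1,x,y)$ subject to

$$\begin{bmatrix}x&q_1\\q_1&q_0-x\end{bmatrix}\ge0,\qquad \begin{bmatrix}q_0-y&q_1\\q_1&y\end{bmatrix}\ge0,\qquad
\begin{bmatrix}x&q_1&0&1&0\\q_1&q_0&q_1&\sigma&1\\0&q_1&y&0&\sigma\\1&\sigma&0&c_0&c_1\\0&1&\sigma&c_1&c_0\end{bmatrix}\ge0 .$$

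At the optimum, the first matrix equals $(r_0,r_1)^{\mathsf T}(r_0,r_1)$. For instance, $c_0=7/3$, $c_1=5/3$ and $\sigma=1/2$ give $x=1$, $q_0=5/4$ and $q_1=-1/2$. The denominator is then $1-z/2$.

**2.2. Sensitivity shaping.** A stable sensitivity function $S$ satisfies $\|S\|_\infty<\gamma$ exactly when $F=(\gamma I-S)(\gamma I+S)^{-1}$ is strictly positive real. Internal stability imposes tangential conditions such as $S(s_k)x=y$. These become linear conditions $F(s_k)(\gamma x+y)=\gamma x-y$. Integral action and roll-off prescribe $S$ at boundary points of the region of analyticity.

In [4], tangential conditions are converted to full matrix conditions, and boundary points are moved inward. Theorems 4.2 and 4.3, respectively, treat these two kinds of conditions directly.

## 3. The interpolation problem

**3.1. Pseudo-polynomials.** For a rational matrix function $F$, let $F^*(z):=F(1/\bar z)^*$ and $\Re F:=(F+F^*)/2$. For scalar functions we write $|f|^2$ for $ff^*$. Put

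$$\pi_m(z):=\begin{bmatrix}I_\ell&zI_\ell&\cdots&z^mI_\ell\end{bmatrix},\qquad \pi:=\pi_n .$$

The column of coefficients of a matrix polynomial $A$ is denoted by $\boldsymbol A$, so that $A=\pi_m\boldsymbol A$. A square matrix polynomial is called *outer* if it is nonsingular on $\overline{\mathbb D}$.

Let $\mathcal Q$ be the real vector space of $\ell\times\ell$ pseudo-polynomials $Q=\sum_{|k|\le n}Q_kz^k$ with $Q=Q^*$. Let $\mathcal Q_+$ consist of those that are positive definite on $\mathbb T$, and let $\overline{\mathcal Q}_+$ be its closure. A Hermitian matrix $X$ with $\pi X\pi^*=Q$ is a *Gram matrix* of $Q$.

By the matrix Fejér-Riesz theorem, applied to $Q(z)$ and to $Q(1/z)$, every $Q\in\mathcal Q_+$ has factorizations

$$Q=RR^*=\tilde R\tilde R^*,\qquad R(z)\text{ and }z^n\tilde R(1/z)\text{ outer}, \tag{3.1}$$

where $R$ and $\tilde R$ are polynomials of degree at most $n$. Taking limits, we see that every $Q\in\overline{\mathcal Q}_+$ has a positive semidefinite Gram matrix.

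Let $\mathfrak T$ be the space of Hermitian block Toeplitz matrices with $(n+1)\times(n+1)$ blocks of size $\ell$. It is dual to $\mathcal Q$ under the pairing $\langle Q,K\rangle:=\operatorname{tr}KX$, which does not depend on the choice of the Gram matrix $X$. We have $K\ge0$ if and only if $\langle Q,K\rangle\ge0$ for all $Q\in\overline{\mathcal Q}_+$.

**3.2. Problem formulation.** Let $z_0=0$ and $z_1,\dots,z_n\in\overline{\mathbb D}$ be interpolation points, repeated according to multiplicity, and set

$$\tau(z):=\prod_{k=1}^n(1-\bar z_kz),\qquad \tilde\tau(z):=\prod_{k=1}^n(z-z_k).$$

We record the prescribed values and derivatives in their Hermite interpolation polynomial $W$, and we assume that $W(0)$ is Hermitian. An *interpolant* is a rational $\ell\times\ell$ function $F$ such that $(F-W)/(z\tilde\tau)$ is analytic on $\overline{\mathbb D}$ and $\Re F>0$ on $\mathbb T$.

Given an outer scalar polynomial $\rho$ of degree at most $n$, the problem is to find an interpolant with

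$$\Re F=\Phi_Q:=|\rho|^2Q^{-1},\qquad Q\in\mathcal Q_+ . \tag{3.2}$$

Then $\Re F=V^*V$ with $V=\rho R^{-1}$, and $F$ has McMillan degree at most $n\ell$. This is the problem of [4], whose $Q$ is ours divided by $|\tau|^2$. For $\ell=1$, every interpolant of degree at most $n$ satisfies (3.2) for some $\rho$.

**3.3. The moment conditions.** Write $\tau=\tau_\circ\tau_b$, where $\tau_b$ collects the factors with $|z_k|=1$. We say that a rational function is *divisible by* $\tau_b$ if its quotient by $\tau_b$ has no pole on $\mathbb T$. The following lemma is proved in Appendix A.

**Lemma 3.1.** *Let $E$ be rational and analytic on $\overline{\mathbb D}$, with $E(0)$ Hermitian. Then $E/(z\tilde\tau)$ is analytic on $\overline{\mathbb D}$ if and only if $\Re E$ is divisible by $\tau_b$ and*

$$\int|\tau|^{-2}\operatorname{tr}(\Delta\,\Re E)=0\quad\text{for all }\Delta\in\mathcal Q\text{ divisible by }\tau_b .$$

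Suppose now that all points lie in $\mathbb D$, and define

$$\mathcal K(\Phi):=\int|\tau|^{-2}\pi^*\Phi\,\pi\in\mathfrak T .$$

We use the same notation for matrix measures. By Lemma 3.1, the interpolation conditions read

$$\mathcal K(\Re F)=K,\qquad K:=\mathcal K(\Re W). \tag{3.3}$$

The matrix $K$ is the modified Pick matrix of [4], which is congruent to the usual one. Put

$$P:=|\rho/\tau|^2,\qquad p:=\ell\int P .$$

The solution of (3.2) and (3.3) is characterized in [4] as the maximizer of the entropy $\mathbb I_P(\Phi):=\int P\log\det\Phi$ subject to $\mathcal K(\Phi)=K$.

We measure errors by the symmetrized Itakura-Saito divergence

$$d_P(\Phi,\Psi):=\int P\operatorname{tr}\big(\Phi^{-1}\Psi+\Psi^{-1}\Phi-2I\big).$$

It is nonnegative, and it vanishes only if $\Phi=\Psi$ almost everywhere.

## 4. Main theorems

Let $Z$ be the block shift with identity blocks on the first subdiagonal. For Hermitian matrices $X',Y'$ of order $(m+1)\ell$, define

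$$\mathcal B(X',Y'):=\sum_{k=0}^mZ^kX'Z^{*k}-\sum_{k=1}^mZ^kY'Z^{*k}.$$

For a scalar polynomial $f$ of degree at most $n$, let $L_f$ be the matrix of multiplication by $f$, so that $f\pi=\pi_{2n}L_f$. Our constraints on two Hermitian matrices $X,Y$ of order $(n+1)\ell$ are

$$X\ge0,\qquad Y\ge0,\qquad \pi X\pi^*=\pi Y\pi^*,\qquad
\begin{bmatrix}\mathcal B(L_\tau XL_\tau^*,\,L_{\tilde\tau}YL_{\tilde\tau}^*)&L_\rho\\L_\rho^*&K\end{bmatrix}\ge0 . \tag{4.1}$$

The equation says that $X$ and $Y$ have the same sums along block diagonals. The last matrix has order $(3n+2)\ell$. All the constraints are jointly linear in $X$, $Y$, $K$ and $\rho$.

**Theorem 4.1.** *Suppose that the interpolation points lie in $\mathbb D$, that $K>0$, and that $\rho$ is outer. Then the semidefinite program*

$$\text{minimize }\operatorname{tr}KX\quad\text{subject to (4.1)} \tag{4.2}$$

*attains its minimum, which equals $p$. All optimal pairs have the same $X$, namely $X=\boldsymbol R\boldsymbol R^*$, where $R$ is outer and $\hat Q=RR^*$ gives the unique interpolant of the form (3.2). Moreover, every feasible pair satisfies*

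$$d_P(\Phi_Q,\Phi_{\hat Q})\le\operatorname{tr}KX-p,\qquad Q:=\pi X\pi^* . \tag{4.3}$$

Thus the rank condition, the stability of the denominator and the interpolation conditions all hold at the optimum, although none of them is imposed. The bound (4.3) contains no condition number.

The interpolant is obtained from $X$ by rational operations. Indeed, the analytic function $FR=2|\rho|^2(R^*)^{-1}-F^*R$ has no Fourier coefficients beyond order $n$, so it is a polynomial of degree at most $n$. The first block column of $X$ contains the coefficients of $A:=RR(0)^*$. Hence $F=BA^{-1}$, where $B$ is the remainder of $WA$ on division by $z\tilde\tau$.

Next we allow the data to be incomplete or uncertain. Let $g:\mathfrak T\to\mathbb R\cup\{+\infty\}$ be closed and convex, with conjugate $g^*(Q):=\sup_K\{\langle Q,K\rangle-g(K)\}$. Assume that

$$g(K^0)<\infty\ \text{ for some }K^0>0,\qquad g^*(Q^0)<\infty\ \text{ for some }Q^0\in\mathcal Q_+ . \tag{4.4}$$

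Consider the problem

$$\text{maximize }\ \mathbb I_P(\Phi)-g(\mathcal K(\mu)) \tag{4.5}$$

over positive semidefinite matrix measures $\mu$ on $\mathbb T$, where $\Phi$ is the density of the absolutely continuous part of $\mu$.

**Theorem 4.2.** *Suppose that the interpolation points lie in $\mathbb D$ and that (4.4) holds. Let $\rho\neq0$ be any scalar polynomial of degree at most $n$. Then the problem*

$$\text{minimize }\ g(K)+g^*(\pi X\pi^*)\quad\text{over }X,\ Y\text{ and }K\in\mathfrak T\text{ subject to (4.1)} \tag{4.6}$$

*attains its minimum, which equals $p$, and the following statements hold.*

1. *The pseudo-polynomial $\hat Q=\pi X\pi^*$ is the same for all optimal triples. For every feasible triple, $d_P(\Phi_Q,\Phi_{\hat Q})$ is at most the cost minus $p$, where $Q=\pi X\pi^*$.*
2. *Every maximizer of (4.5) has density $\Phi_{\hat Q}$. For every optimal $K$ there is a maximizer $\mu$ with $\mathcal K(\mu)=K$ whose singular part consists of at most finitely many atoms.*
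3. *If $\rho$ is outer, then $\hat Q\in\mathcal Q_+$, and every optimal triple has $K=\mathcal K(\Phi_{\hat Q})$ and $X=\boldsymbol R\boldsymbol R^*$, where $R$ is an outer factor of $\hat Q$.*

Problem (4.6) is a semidefinite program whenever the epigraphs of $g$ and $g^*$ have LMI descriptions. Three cases are of particular interest.

- *Partial data.* Let $g$ be the indicator function of an affine space $K^0+\mathcal N$ with $K^0>0$. Then $g^*(Q)=\langle Q,K^0\rangle$ on $\mathcal N^\perp$, and $g^*=+\infty$ elsewhere. If the conditions fix $\operatorname{tr}F(0)$, then (4.4) holds with $Q^0=|\tau|^2I$. This includes left and right tangential conditions, and graphical ARMA models with a given scalar moving-average part [1].
- *Rational priors.* Any nonzero rational weight that is nonnegative and bounded on $\mathbb T$ takes the form $|\rho/\tau|^2$ after we adjoin points at which nothing is prescribed. This includes Kullback-Leibler approximation with a rational prior [14].
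- *Approximate matching.* The function $g$ may be a multiple of the squared Euclidean distance to an estimated Toeplitz matrix, which need not be positive (compare [20]).

When some points lie on $\mathbb T$, the integrals defining $K$ and $p$ diverge. There is still an exact program.

**Theorem 4.3.** *Suppose that some of $z_1,\dots,z_n$ lie on $\mathbb T$, with arbitrary multiplicities, that $\rho$ is outer, and that at least one interpolant exists. Then there is exactly one interpolant of the form (3.2). Its $\hat Q$ is the unique optimal $Q$ in a semidefinite program with matrix inequalities of order $O(n\ell)$, constructed in Section 6. The optimal value is zero, and the cost of each feasible point is at least $d_P(\Phi_Q,\Phi_{\hat Q})$.*

Finally we replace $\rho$ by a matrix polynomial, normalized as in [8, 9]. The simplest case is the following. Given real $\ell\times\ell$ matrices $C_1$ and $\Sigma$, find a real matrix $A$ of spectral radius less than one and a covariance $\Omega>0$ for the white noise $e$ such that the stationary solution of

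$$y_t+Ay_{t-1}=e_t+\Sigma e_{t-1}\quad\text{satisfies}\quad \mathrm E\,y_ty_t^{\mathsf T}=I,\quad \mathrm E\,y_{t+1}y_t^{\mathsf T}=C_1 . \tag{4.7}$$

The Pick condition is $\|C_1\|<1$. For $\Sigma=\sigma I$ with $|\sigma|<1$, the problem is solved by Theorem 4.1.

**Theorem 4.4.** *It is NP-hard to decide whether (4.7) has a solution, given rational matrices $C_1$ and $\Sigma$ of arbitrary size with $\|C_1\|<1$ and $\Sigma$ nilpotent.*

This theorem concerns the normalization in (4.7). It makes no claim about other ways of prescribing matrix zeros, such as that of [23].

## 5. Proofs in the context of duality theory

**5.1. A dissipation identity.** Let $X',Y'$ be Hermitian matrices with

$$\pi_mX'\pi_m^*=\pi_mY'\pi_m^*=D .$$

For $u=\sum_tu_tz^t\in L^2(\mathbb T,\mathbb C^\ell)$, let $x_t$ be the column with blocks $u_t,\dots,u_{t+m}$.

**Lemma 5.1.** *For every such $u$,*

$$\int u^*Du=x_0^*\,\mathcal B(X',Y')\,x_0+\sum_{t<0}x_t^*X'x_t+\sum_{t>0}x_t^*Y'x_t .$$

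*Proof.* The vectors $x_t$ are the Fourier coefficients of $\pi_m^*u$. Parseval's identity therefore gives

$$\int u^*Du=\sum_tx_t^*X'x_t=\sum_tx_t^*Y'x_t . \tag{5.1}$$

Apply (5.1) to the truncation $\sum_{t\le m}u_tz^t$. Its columns are $x_t$ for $t\le0$ and $Z^{*t}x_0$ for $t>0$. Hence

$$\sum_{t\le0}x_t^*(X'-Y')x_t+\sum_{k=1}^mx_0^*Z^k(X'-Y')Z^{*k}x_0=0 .$$

Adding this to the last expression in (5.1) proves the lemma. □

Let $H=\pi_mL$ be a matrix polynomial, let $M$ be Hermitian, and put

$$\mathcal M:=\begin{bmatrix}\mathcal B(X',Y')&L\\L^*&M\end{bmatrix}.$$

Since $\int u^*H=x_0^*L$, Lemma 5.1 gives, for every constant vector $v$,

$$\int u^*Du-2\operatorname{Re}\int u^*Hv+v^*Mv=\begin{bmatrix}x_0\\-v\end{bmatrix}^*\mathcal M\begin{bmatrix}x_0\\-v\end{bmatrix}+\sum_{t<0}x_t^*X'x_t+\sum_{t>0}x_t^*Y'x_t . \tag{5.2}$$

**Proposition 5.2.** (a) *If $X'$, $Y'$ and $\mathcal M$ are positive semidefinite, then $\int H^*(D+\varepsilon I)^{-1}H\le M$ for every $\varepsilon>0$.*

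(b) *Suppose that $D=AA^*=BB^*$, where $A$ and $B$ are square polynomials of degree at most $m$, and $A(z)$ and $z^mB(1/z)$ are outer. Take $X'=\boldsymbol A\boldsymbol A^*$ and $Y'=\boldsymbol B\boldsymbol B^*$. Then $\mathcal B(X',Y')$ is the inverse of $T:=\int\pi_m^*D^{-1}\pi_m$, and $\mathcal M\ge0$ if and only if $\int H^*D^{-1}H\le M$.*

*Proof.* (a) The left side of (5.2) is nonnegative, and it remains so when $D$ is replaced by $D+\varepsilon I$. Now choose $u=(D+\varepsilon I)^{-1}Hv$.

(b) Let $u=D^{-1}\pi_mw$, so that $x_0=Tw$ and $\int u^*Du=w^*Tw$. The vectors $\boldsymbol A^*x_t$ are the Fourier coefficients of $A^*u=A^{-1}\pi_mw$, and they vanish for $t<0$. The vectors $\boldsymbol B^*x_t$ are the Fourier coefficients of $(z^{-m}B)^{-1}z^{-m}\pi_mw$, and they vanish for $t>0$. Lemma 5.1 thus gives $T=T\mathcal B(X',Y')T$. Since $T>0$, the first assertion follows. The second follows by taking a Schur complement, because $L^*TL=\int H^*D^{-1}H$. □

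**Corollary 5.3.** *Let the interpolation points lie in $\mathbb D$, and let $\rho\ne0$, $Q\in\mathcal Q$ and $K\in\mathfrak T$. Then (4.1) has a solution with $\pi X\pi^*=Q$ if and only if*

$$Q\in\overline{\mathcal Q}_+,\qquad \det Q\not\equiv0,\qquad \Phi_Q\text{ is integrable},\qquad \mathcal K(\Phi_Q)\le K . \tag{5.3}$$

*Proof.* Take $m=2n$, $D=|\tau|^2Q$, $H=\rho\pi$ and $M=K$. Since $|\tilde\tau|=|\tau|$ on $\mathbb T$, both $L_\tau XL_\tau^*$ and $L_{\tilde\tau}YL_{\tilde\tau}^*$ are Gram matrices of $D$ when $X$ and $Y$ are Gram matrices of $Q$.

If (4.1) holds, Proposition 5.2(a) shows that $\int|\rho|^2\operatorname{tr}(D+\varepsilon I)^{-1}$ stays bounded as $\varepsilon\downarrow0$. Hence $\det Q\not\equiv0$, and monotone convergence gives the rest of (5.3).

Conversely, assume (5.3). If $Q\in\mathcal Q_+$, apply Proposition 5.2(b) to $A=\tau R$ and $B=\tilde\tau\tilde R$, with the factors from (3.1). It shows that $X=\boldsymbol R\boldsymbol R^*$ and $Y=\tilde{\boldsymbol R}\tilde{\boldsymbol R}^*$ satisfy (4.1). In general, apply this to $Q+\varepsilon I$, which also satisfies (5.3). The resulting matrices have trace $\int\operatorname{tr}(Q+\varepsilon I)$, so they have a limit point as $\varepsilon\downarrow0$. This limit point satisfies (4.1). □

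**5.2. The optimality conditions.** The existence argument below follows the usual lines of the entropy theory [5, 20].

**Lemma 5.4.** *Under the assumptions of Theorem 4.2, there is a pair $(\hat Q,\hat K)$ that satisfies (5.3) and $g(\hat K)+g^*(\hat Q)=p$.*

*Proof.* Consider the functional

$$\mathbb J(Q):=g^*(Q)-\int P\log\det Q$$

on $\overline{\mathcal Q}_+$. It is finite at $Q^0$ and lower semicontinuous by Fatou's lemma. Its sublevel sets are bounded, because $g^*(Q)\ge\langle Q,K^0\rangle-g(K^0)$ grows linearly on this cone, while the integral grows at most logarithmically. Hence $\mathbb J$ has a minimizer $\hat Q$, and $\det\hat Q\not\equiv0$.

Let $Q\in\overline{\mathcal Q}_+$ and $Q_t:=(1-t)\hat Q+tQ$. For $0<t\le1/2$, the quotient $(\log\det Q_t-\log\det\hat Q)/t$ is at least $-2\ell\log2$. As $t\downarrow0$ it increases to $\operatorname{tr}\hat Q^{-1}Q-\ell$. Minimality of $\hat Q$, convexity of $g^*$ and monotone convergence give

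$$g^*(Q)-g^*(\hat Q)\ge\int P\operatorname{tr}\hat Q^{-1}Q-p . \tag{5.4}$$

The choice $Q=Q^0$ shows that $\Phi_{\hat Q}$ is integrable. The right side of (5.4) is then $\langle Q-\hat Q,\mathcal K(\Phi_{\hat Q})\rangle$.

Thus $\hat Q$ minimizes $g^*-\langle\,\cdot\,,\mathcal K(\Phi_{\hat Q})\rangle$ over $\overline{\mathcal Q}_+$. The interior of this cone meets the domain of $g^*$, so the sum rule for subdifferentials applies [21, Theorem 23.8]. It yields $\hat K\in\partial g^*(\hat Q)$ with

$$\hat K-\mathcal K(\Phi_{\hat Q})\ge0,\qquad \langle\hat Q,\hat K-\mathcal K(\Phi_{\hat Q})\rangle=0 .$$

Therefore $g(\hat K)+g^*(\hat Q)=\langle\hat Q,\hat K\rangle=p$. □

*Proof of Theorem 4.2.* By Lemma 5.4 and Corollary 5.3, some feasible triple has cost $p$. Write $\hat\Phi:=\Phi_{\hat Q}$.

Let $(X,Y,K)$ be any feasible triple, with $Q=\pi X\pi^*$. Using (5.3) for both pairs, and then Fenchel's inequality, we obtain

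$$\begin{aligned}d_P(\Phi_Q,\hat\Phi)+2p&=\langle Q,\mathcal K(\hat\Phi)\rangle+\langle\hat Q,\mathcal K(\Phi_Q)\rangle\\&\le\langle Q,\hat K\rangle+\langle\hat Q,K\rangle\\&\le g^*(Q)+g(\hat K)+g^*(\hat Q)+g(K)\\&=g(K)+g^*(Q)+p .\end{aligned}$$

This proves that the minimum is $p$, and it proves statement 1.

Now let $(X,Y,K)$ be optimal. Then $N:=K-\mathcal K(\hat\Phi)\ge0$ and $\langle\hat Q,K\rangle\le g(K)+g^*(\hat Q)=p$. Hence

$$\langle\hat Q,N\rangle=0 . \tag{5.5}$$

Every positive semidefinite block Toeplitz matrix is the moment matrix of a positive semidefinite measure. Multiplying that measure by $|\tau|^2$, we get $N=\mathcal K(\nu)$ for some $\nu\ge0$. By (5.5), $\nu$ is supported on the finite set where $\det\hat Q=0$. Adding $\nu$ to the measure with density $\hat\Phi$ gives a measure with moments $K$, for which the value in (4.5) is $\mathbb I_P(\hat\Phi)-g(K)$.

For an arbitrary $\mu$, we have $\log\det\Phi\le\log\det\hat\Phi+\operatorname{tr}\hat\Phi^{-1}\Phi-\ell$, with equality only where $\Phi=\hat\Phi$. Also, $\mathbb I_P(\hat\Phi)$ is finite, since $\det\hat\Phi$ is a nonzero rational function. Therefore

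$$\begin{aligned}\mathbb I_P(\Phi)-g(\mathcal K(\mu))&\le\mathbb I_P(\hat\Phi)+\langle\hat Q,\mathcal K(\mu)\rangle-p-g(\mathcal K(\mu))\\&\le\mathbb I_P(\hat\Phi)+g^*(\hat Q)-p\\&=\mathbb I_P(\hat\Phi)-g(K),\end{aligned}$$

and equality requires $\Phi=\hat\Phi$ almost everywhere. This proves statement 2.

Finally, let $\rho$ be outer. The rational function $\hat\Phi$ is integrable, so it has no poles on $\mathbb T$. Hence $\hat Q\in\mathcal Q_+$, and (5.5) gives $N=0$.

To identify $X$, use (5.2) with the data in the proof of Corollary 5.3 and with $u=D^{-1}\rho\pi v$. The left side equals $v^*Nv=0$. Every term on the right is nonnegative, so

$$XL_\tau^*x_t=0\qquad\text{for all }t<0 .$$

Write $X=\boldsymbol A\boldsymbol A^*$, with any number of columns, and let $A=\pi\boldsymbol A$. The last relation says that $(\tau A)^*u$ has no Fourier coefficients of negative order.

Let $R$ be an outer factor of $\hat Q$, and put $\Theta:=R^{-1}A$. This function is analytic on $\overline{\mathbb D}$ and satisfies $\Theta\Theta^*=I$. Letting $\pi v$ range over the constant vectors, we see that

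$$(\tau A)^*D^{-1}\rho=\frac{\rho}{\tau}\,\Theta^*R^{-1}$$

is analytic in $\mathbb D$. Since $\tau R/\rho$ is analytic, so is $\Theta^*$. Hence $\Theta$ is constant, and $X=\boldsymbol R\Theta\Theta^*\boldsymbol R^*=\boldsymbol R\boldsymbol R^*$. □

*Proof of Theorem 4.1.* Apply Theorem 4.2 to the indicator function $g$ of $\{K\}$, for which $g^*(\pi X\pi^*)=\operatorname{tr}KX$. By statement 3 and (3.3), $\hat Q$ gives an interpolant. Any $Q$ that gives an interpolant satisfies (5.3) and has cost $p$, so it equals $\hat Q$. □

**Remark 5.5.** The program (4.2) is strictly feasible. By Proposition 5.2(b), the upper left block in (4.1) is positive definite for $X=\operatorname{diag}(I,0,\dots,0)$ and $Y=\operatorname{diag}(0,\dots,0,I)$. It suffices to add a small multiple of the identity to both matrices and then multiply both by a large number. The sublevel sets are compact, since $\operatorname{tr}Y=\operatorname{tr}X\le\operatorname{tr}KX/\lambda_{\min}(K)$. Standard interior point methods [3] therefore apply, and no initial guess near the solution is needed.

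## 6. Interpolation points on the unit circle

A related scalar boundary problem is solved in [2] by topological methods. Our argument replaces the divergent integrals by convergent differences.

*Proof of Theorem 4.3.* Let $F_0$ be an interpolant and $\Phi_0:=\Re F_0$. Let $\mathcal A$ be the affine space of all $Q\in\mathcal Q$ for which $Q-|\rho|^2\Phi_0^{-1}$ is divisible by $\tau_b$. Put $\mathcal A_+:=\mathcal A\cap\overline{\mathcal Q}_+$. Every $Q\in\mathcal A$ is positive definite at the zeros of $\tau_b$, and near these points $\Phi_Q-\Phi_0=O(|\tau_b|)$.

The space $\mathcal A$ meets $\mathcal Q_+$. To see this, take the Hermite interpolation polynomial of $|\rho|^2\Phi_0^{-1}$ at the zeros of $\tau_b$, apply $\Re$, and add a large multiple of $|\tau_b|^2I$.

For $Q,Q'\in\mathcal A_+$, define

$$\Gamma(Q,Q'):=\int|\tau|^{-2}\operatorname{tr}\big[(Q'-Q)(\Phi_Q-\Phi_0)\big].$$

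The integrand is bounded near the zeros of $\tau_b$. Away from them it is $|\tau|^{-2}\operatorname{tr}Q'\Phi_Q\ge0$ plus a bounded function. Thus $\Gamma$ takes values in $(-\infty,\infty]$.

*Existence.* On $\mathcal A_+$, consider

$$\mathbb J(Q):=\int P\,\big(\operatorname{tr}\Xi-\log\det\Xi-\ell\big),\qquad \Xi:=Q\Phi_0/|\rho|^2 .$$

The integrand is nonnegative and convex in $Q$. It is bounded near the zeros of $\tau_b$, where $\Xi-I=O(|\tau_b|)$, and it has at most logarithmic singularities elsewhere. So $\mathbb J$ is finite, and it is lower semicontinuous by Fatou's lemma. Its sublevel sets are bounded, since $P$ is bounded away from zero and $x-\log x-1\ge x/2-\log2$. Hence $\mathbb J$ has a minimizer $\hat Q$.

By monotone convergence of the difference quotients, the derivative of $\mathbb J$ at $\hat Q$ toward $Q'\in\mathcal A_+$ is $-\Gamma(\hat Q,Q')$. Consequently $\Gamma(\hat Q,Q')\le0$. Taking $Q'\in\mathcal Q_+$ shows that $\hat\Phi:=\Phi_{\hat Q}$ is integrable, so $\hat Q\in\mathcal Q_+$. Thus $\hat Q$ is an interior point of $\mathcal A_+$ relative to $\mathcal A$, and the affine function $\Gamma(\hat Q,\cdot)$ vanishes identically.

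Let $\hat F$ be the rational function, analytic on $\overline{\mathbb D}$, with $\Re\hat F=\hat\Phi$ and $\hat F(0)$ Hermitian. Lemma 3.1, applied to $\hat F-F_0$, shows that $\hat F$ is an interpolant.

*Uniqueness.* For every $Q\in\mathcal A_+$,

$$\Gamma(Q,\hat Q)=\Gamma(Q,\hat Q)+\Gamma(\hat Q,Q)=d_P(\Phi_Q,\hat\Phi). \tag{6.1}$$

If $Q$ gives an interpolant, Lemma 3.1 shows that $Q\in\mathcal A_+$ and $\Gamma(Q,\cdot)=0$. Hence $Q=\hat Q$.

*The semidefinite program.* We minimize an upper bound on $\Gamma(Q,\cdot)$. Let $C$ be the Hermite interpolation polynomial of $\Phi_0/\rho^*$ at the zeros of $\tau_b$. For $Q\in\mathcal A$, the function

$$H_Q:=z^n(\rho I-QC)/\tau_b$$

is a polynomial of degree at most $2n$ that depends affinely on $Q$. Completing the square gives

$$\Phi_Q=|\tau_b|^2H_Q^*Q^{-1}H_Q+\Lambda_Q,\qquad \Lambda_Q:=\rho^*C+\rho C^*-C^*QC .$$

With $D:=|\tau_\circ|^2Q$ and $Q'=\pi U\pi^*$, we therefore have

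$$\Gamma(Q,Q')=\int\operatorname{tr}\big[U(H_Q\pi)^*D^{-1}(H_Q\pi)\big]+\beta(Q,Q'), \tag{6.2}$$

where

$$\beta(Q,Q'):=\int|\tau|^{-2}\big[\operatorname{tr}Q'(\Lambda_Q-\Phi_0)+\operatorname{tr}Q\Phi_0-\ell|\rho|^2\big].$$

For all $Q,Q'\in\mathcal A$, this last integrand is bounded, because near the zeros of $\tau_b$ it is the difference of the two other integrands in (6.2). The function $\beta$ is affine in each argument.

Now minimize $t$ over $Q\in\mathcal A$, Hermitian $M$ and real $t$, subject to two conditions:

(i) There are Gram matrices $X',Y'\ge0$ of $D$ with $\mathcal M\ge0$, where $\mathcal M$ is formed as in Section 5.1 with $m=3n$ and $H=H_Q\pi$.

(ii) We have $\operatorname{tr}MU+\beta(Q,\pi U\pi^*)\le t$ for all $U\ge0$ with $\pi U\pi^*\in\mathcal A$.

Condition (i) is a system of LMIs. For (ii), write the constraint $\pi U\pi^*\in\mathcal A$ as $\operatorname{tr}E_jU=e_j$ with Hermitian $E_j$. On this affine set, write $\beta=\operatorname{tr}B_QU+b_Q$, where $B_Q$ is Hermitian and $B_Q,b_Q$ are affine in $Q$. Since $\mathcal A$ meets $\mathcal Q_+$, some admissible $U$ is positive definite. By the conic duality theorem [3], (ii) holds if and only if there are real numbers $\lambda_j$ with

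$$\sum_j\lambda_jE_j\ge M+B_Q,\qquad \sum_j\lambda_je_j+b_Q\le t .$$

We have thus obtained a semidefinite program with matrix inequalities of order $O(n\ell)$.

By Proposition 5.2(a), (6.2) and (6.1), every feasible point has $Q\in\mathcal A_+$ and $t\ge\Gamma(Q,\hat Q)=d_P(\Phi_Q,\hat\Phi)$. By Proposition 5.2(b), the point with $Q=\hat Q$, $M=\int H^*D^{-1}H$ and $t=0$ is feasible. This proves the theorem. □

**Remark 6.1.** The program can be set up without knowing $F_0$. The space $\mathcal A$ and the polynomial $C$ depend only on the data at the boundary points. By Lemma 3.1, $\Phi_0$ may be replaced by $\Re W$ in $\beta$.

## 7. Matrix-valued spectral zeros

We first reduce (4.7) to the one-lag case of the covariance extension equation of [8].

**Lemma 7.1.** *Let $\Sigma$ have spectral radius less than one. Then (4.7) has a solution with noise covariance $\Omega$ if and only if $0<\Omega\le I$ and*

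$$\Psi(\Omega):=\Omega+\Sigma(\Omega-\Omega^2)\Sigma^{\mathsf T}=I-C_1C_1^{\mathsf T}. \tag{7.1}$$

*Proof.* Correlating (4.7) with $y_{t-1}$ gives $A=\Sigma\Omega-C_1$. Equating the covariances of the two sides of (4.7) then gives (7.1). Also $\Omega\le I$, since $e_t$ and $y_t-e_t$ are uncorrelated.

Conversely, put $A:=\Sigma\Omega-C_1$ and $\Pi:=I-\Omega\ge0$. Then (7.1) becomes

$$\Pi=A\Pi A^{\mathsf T}+(\Sigma-A)\Omega(\Sigma-A)^{\mathsf T}.$$

If $v^*A=\lambda v^*$ with $|\lambda|\ge1$, this equation forces $v^*\Sigma=\lambda v^*$, so $v=0$. Hence $A$ is stable. The process $x_t:=y_t-e_t$ satisfies $x_{t+1}=-Ax_t+(\Sigma-A)e_t$, so its covariance is $\Pi$. The two covariance conditions follow. □

Existence can already fail for $\ell=2$. If $C_1=I/2$ and $\Sigma=\left[\begin{smallmatrix}0&2\\0&0\end{smallmatrix}\right]$, then (7.1) forces $\Omega=\operatorname{diag}(0,3/4)$.

*Proof of Theorem 4.4.* We reduce from the NP-complete partition problem [17]. Given a vector $a$ of $d$ positive integers, it asks whether $a^{\mathsf T}s=0$ for some $s\in\{\pm1\}^d$.

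*The data.* Put $\eta:=1/(4\|a\|_\infty)$, $\kappa:=1024d^2$ and $\Delta:=\operatorname{diag}(4,8,\dots,4d)$. With $\mathbf 1$ the vector of ones, define

$$H:=(d+\eta)(I+aa^{\mathsf T})^{-1},\qquad N_1:=\big(16I+\kappa(I+\mathbf 1\mathbf 1^{\mathsf T})\big)^{-1}.$$

From these we form the $2d\times2d$ matrices

$$J:=\operatorname{diag}(\Delta,\Delta^{-1}),\qquad N:=\operatorname{diag}(N_1,\tfrac12I),\qquad E:=\operatorname{diag}\big(-14\kappa^{-2}\Delta^2,\ \kappa^{-1}(I+H)\big).$$

Finally, for a $2d\times 2d$ matrix $U$, let

$$\Sigma:=\begin{bmatrix}0&4J&0\\0&0&I\\0&0&0\end{bmatrix},\qquad
\Omega_U:=\begin{bmatrix}\frac14I+E+16UU^{\mathsf T}&U&\frac14I\\U^{\mathsf T}&N&0\\\frac14I&0&\frac14I\end{bmatrix}.$$

For $U=0$ we get

$$\Psi(\Omega_0)=\begin{bmatrix}\frac14I+E'&0&\frac14I\\0&N+\frac18I&0\\\frac14I&0&\frac14I\end{bmatrix},\qquad E':=E+16J(N-N^2)J .$$

We have $(3\kappa d)^{-1}I\le N_1\le\kappa^{-1}I$. Consequently $N_1-N_1^2\ge\kappa^{-2}I$ and $16J(N-N^2)J\le\frac14I$. Also $\|E\|<1/100$. These bounds give $0<E'<\frac12I$, and hence $0<\Psi(\Omega_0)<I$.

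In polynomial time we can find a rational rectangular matrix $B$ with $BB^{\mathsf T}=I-\Psi(\Omega_0)$. To do so, compute an $LDL^{\mathsf T}$ factorization. Each pivot $r/q=rq/q^2$ is a sum of $O(\log 2rq)$ rational squares, because every power of two in the binary expansion of $rq$ is a sum of at most two squares.

Add zero rows to $B$ to obtain a square matrix $C_1$, and pad $\Sigma$ with zeros. Then $\|C_1\|<1$ and $\Sigma$ is nilpotent. The added rows of (7.1) force the noise covariance to have the form $\operatorname{diag}(\Omega,I)$. It therefore remains to study

$$\Psi(\Omega)=\Psi(\Omega_0),\qquad 0<\Omega\le I . \tag{7.2}$$

*Solving the equation.* The third block column of (7.2) shows that $\Omega$ and $\Omega_0$ have the same third block column. Block $(2,2)$ then gives $\Omega_{22}=N$. With $U:=\Omega_{12}$, block $(1,2)$ gives $U=JU^{\mathsf T}$, and block $(1,1)$ gives $\Omega=\Omega_U$. Conversely, every $\Omega_U$ with $U=JU^{\mathsf T}$ solves the equation.

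The relation $U=JU^{\mathsf T}$ implies $U=JUJ$. The diagonal entries of $\Delta$ are distinct and larger than one. Hence the relation holds precisely when

$$U=\kappa^{-1}\begin{bmatrix}0&\Delta D_w\\D_w&0\end{bmatrix},\qquad D_w:=\operatorname{diag}(w),\quad w\in\mathbb R^d .$$

*Positivity.* By a Schur complement, $\Omega_U>0$ if and only if $E+U(16I-N^{-1})U^{\mathsf T}>0$. This matrix is block diagonal, and the condition reads

$$D_w^2>I,\qquad D_w^2+ww^{\mathsf T}<I+H . \tag{7.3}$$

These inequalities imply $ww^{\mathsf T}<H$, that is,

$$|w|^2+(a^{\mathsf T}w)^2<d+\eta . \tag{7.4}$$

In particular $\|U\|\le1/128$, so $\|\Omega_U\|\le\frac12+\|E\|+\|U\|+16\|U\|^2<1$. Thus (7.2) is solvable if and only if (7.3) is.

Suppose that $w$ satisfies (7.3), and let $s$ be its vector of signs. By (7.4), $|a^{\mathsf T}w|<\sqrt\eta$ and $\sum_i(|w_i|-1)<\eta/2$. Therefore

$$|a^{\mathsf T}s|<\sqrt\eta+\|a\|_\infty\eta/2<1,$$

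and the integer $a^{\mathsf T}s$ is zero. Conversely, if $a^{\mathsf T}s=0$ for a sign vector $s$, then $ss^{\mathsf T}<H$. Hence $w=ts$ satisfies (7.3) when $t>1$ is close enough to one. □

## 8. Conclusions

Interpolation with prescribed scalar spectral zeros is a semidefinite program, although the entropy that selects the interpolant in general has no LMI description. The proof rests on two facts. The matrix of moments of $|\rho|^2Q^{-1}$ is bounded by $K$ exactly when a system of LMIs is solvable. Its pairing with $Q$ is a known constant, so a linear cost forces equality. Theorem 4.4 shows that the corresponding problem with a matrix numerator, normalized as in (4.7), cannot be decided in polynomial time unless P = NP.

We have not treated tangential conditions at points of the circle, nor the choice of $\rho$ from design specifications. We have also made no numerical comparison with the continuation methods of [4, 9, 25]. An efficient implementation would have to exploit the displacement structure of (4.1).

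## Appendix A. Proof of Lemma 3.1

We have $|\tau|^2=z^{-n}\tau\tilde\tau$. The functions $\tau$, $\tilde\tau$, $\tau_b$ and $\tau_b^*$ have the same zeros on $\mathbb T$, with the same multiplicities. In particular, divisibility by $\tau_b$ is preserved by the operation $*$.

Suppose that $E=z\tilde\tau G$ with $G$ analytic on $\overline{\mathbb D}$. Then $\Re E$ is divisible by $\tau_b$. If $\Delta\in\mathcal Q$ is divisible by $\tau_b$, then

$$|\tau|^{-2}\Delta E=z\,(z^n\Delta/\tau)\,G$$

is analytic on $\overline{\mathbb D}$ and vanishes at the origin. Its mean is therefore zero. Taking the real part of the trace gives the moment condition.

Conversely, assume the two conditions. By complex linearity, the moment condition extends to all pseudo-polynomials of degree at most $n$ that are divisible by $\tau_b$, whether Hermitian or not. Take $\Delta$ to be $z^{-n}\tau r$ times a constant matrix, where $r$ is a scalar polynomial of degree at most $n$. This gives $\int(r/\tilde\tau)\,\Re E=0$.

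For $w\in\mathbb D$, the function

$$\frac{z+w}{z-w}-\frac{2w\tilde\tau(w)}{(z-w)\tilde\tau(z)}$$

has the form $r/\tilde\tau$. The Herglotz formula thus becomes

$$E(w)=\int\frac{z+w}{z-w}\,\Re E(z)=2w\tilde\tau(w)\int\frac{\Re E(z)}{(z-w)\tilde\tau(z)} .$$

The rational function $\Re E/\tilde\tau$ has no poles on $\mathbb T$, so the last integral extends analytically in $w$ to $\overline{\mathbb D}$. □
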